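# The Optimal Approximation Ratio for Reducing the Maximum Degree of a Network with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic way to slow an epidemic is to vaccinate a small set of people so that everyone else has at most $D$ unvaccinated contacts. When contacts are sensitive, one can publish a private ordering of the $n$ nodes, from which the vaccinated set is decoded. Nguyen, Srinivasan, Valieva, Vullikanti and Wu gave an $(\epsilon,\delta)$-edge-private ordering with approximation ratio $O(\ln n\,\ln(e/\delta)/\epsilon)$. We show that the best possible ratio for such orderings is $\Theta(\ln(D+2)/\epsilon)$, for every $D\ge0$ and $\epsilon\le1$. Our algorithm satisfies pure differential privacy, runs in near-linear time, and has an expected ratio that does not depend on $n$. The matching lower bound allows approximate privacy and unlimited computation. We also improve the guarantees for explicit solutions and for private multi-set multi-cover.

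## 1 Introduction

In network models of epidemics, vaccination removes nodes from a contact graph. Highly connected nodes drive transmission, so a natural goal is to remove as few nodes as possible while bringing the maximum degree down to a target $D$. The edges record who meets whom, and a published vaccination plan should not reveal them.

Nguyen et al. [9] formalized this as the PrivateMaxDeg problem under edge differential privacy (DP). A small, exactly feasible set cannot be published privately. Their algorithm therefore outputs an *implicit* solution, namely an ordering of the nodes. A node is vaccinated if, when its turn comes, it or one of its remaining neighbors still has degree above $D$. Their main theorem [9, Theorem 4.2] gives ratio $O(\ln n\,\ln(e/\delta)/\epsilon)$ with high probability.

Without privacy, the ratio $O(\ln(D+2))$ is achievable [3, 10]. We show that privacy costs only a further factor $1/\epsilon$. Throughout, $0<\epsilon\le1$, and $OPT$ denotes the non-private optimum. Our contributions are as follows.

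**1. Minimizing the maximum degree.** We give an $\epsilon$-edge-DP ordering, decoded exactly as in [9], with expected cost $O(\ln(D+2)/\epsilon)\cdot OPT$ (Theorem 4.5). A variant has cost $O\big((OPT\ln(D+2)+\ln(1/\beta))/\epsilon\big)$ with probability $1-\beta$. Taking $\beta=1/n$ improves the high-probability bound of [9] for every $D$.

**2. Lower bounds.** Every private ordering has expected ratio $\Omega(\ln(D+2)/\epsilon)$ on some sufficiently large graph, even when $\delta$ is as large as $\frac{\epsilon}{4}(D+2)^{-1/16}$ (Theorem 4.7).

**3. Explicit solutions.** Under pure DP, we publish a set of $O(\ln(2+\epsilon D/\ln n))\cdot OPT$ nodes whose removal leaves maximum degree $D+O(\ln n/\epsilon)$ (Theorem 4.6). The ratio is constant when $D=O(\ln n/\epsilon)$. In [9, Theorem 4.3], both the ratio and the degree violation are $O(\ln n\,\ln(e/\delta)/\epsilon)$.

**4. Multi-set multi-cover.** For sets of size at most $q$ and elements of frequency at most $f$, we obtain expected ratio $O(\ln(q+1)+\ln(f+1)/\epsilon)$ under pure DP (Theorem 4.3).

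The upper bound has three ingredients. A hashing step turns a multi-cover instance into a set cover instance that barely changes between neighboring inputs. A second-moment argument analyzes private threshold selection without a union bound over the sets. Finally, a preliminary random deletion process removes the dependence on the initial degrees.

Proofs appear in the appendix.

## 2 Related Work

Gupta et al. [5] introduced orderings as implicit solutions. They proved that the optimal ratio for vertex cover, which is the case $D=0$, is $\Theta(1/\epsilon)$. They also gave the set cover algorithm that [9] extends. Our deletion process is a continuous-time relative of their degree-proportional sampling, and our lower bound uses group privacy as theirs do.

Ghazi et al. [4] obtained a pure-DP ratio $O(\ln N+\ln M/\epsilon)$ for set cover with $N$ elements and $M$ sets. We take two ideas from them: scanning the sets with decreasing thresholds, and subsampling to turn a one-sided privacy bound into a two-sided one. Their theorem does not cover private requirements or multiplicities. Dhulipala and Li [1] protect single set–element incidences in set cover, with a polylogarithmic ratio.

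Kamath, Kumar and Manurangsi [6] give implicit solutions for $d$-Hitting Set in fixed-parameter time, with one hyperedge as the unit of privacy. Our problem asks to hit all stars $K_{1,D+1}$, but one edge can lie in many stars, so their guarantee does not transfer. Like them, we amplify success probability by private selection, due to Liu and Talwar [8]. Our rule for splitting intervals is the one used in Litwin's linear hashing [7].

## 3 Preliminaries

**Definition 3.1.** An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(x)\in\mathcal E]\le e^\epsilon\Pr[M(x')\in\mathcal E]+\delta$ for all neighboring inputs $x,x'$ and all events $\mathcal E$. It is $\epsilon$-DP, or pure DP, if $\delta=0$. For edge DP, the node set is public and neighboring graphs differ in one edge.

Running times count arithmetic operations and draws of real random variables at unit cost. We write $x^+=\max(x,0)$.

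### 3.1 Problem Formulations

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes, and let $d(v,G)$ be the degree of $v$.

**Definition 3.2 (PrivateMaxDeg).** Given a public integer $0\le D<n$, the task is to find, under edge DP, a small set $S$ with $\Delta(G-S)\le D$. We write $S^*$ for a smallest such set and $OPT=|S^*|$.

### 3.2 Multi-set Multi-cover problem

**Definition 3.3 (PrivateMulSet).** There is a public universe $U$ and a public index set $V$. Set $v\in V$ holds $m(v,u)\in\{0,1,\dots,\infty\}$ copies of element $u$, and $u$ has an integer requirement $r_u\ge0$. A cover is a set $S\subseteq V$ with $\sum_{v\in S}m(v,u)\ge r_u$ for all $u$. Again $S^*$ is a smallest cover and $OPT=|S^*|$. Neighboring instances differ by one in a single requirement or a single finite multiplicity.

Our privacy claims hold for all instances. Utility claims assume that a cover exists.

For $P\subseteq V$, define the residual requirements
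$$r_u(P)=\Big(r_u-\sum_{v\in P}m(v,u)\Big)^+,\qquad R(P)=\sum_u r_u(P).$$
Call $v\notin P$ *useful at $P$* if $m(v,u)>0$ for some $u$ with $r_u(P)>0$. A set that is useful at $P$ is also useful at every subset of $P$.

**Implicit solutions.** As in [9], an ordering $\pi$ of $V$ encodes the sets that are useful at their set of predecessors. These form a cover, whose size we denote by $\mathrm{cost}(\pi)$. Each useful set lowers $R$ by at least one. Hence the sets that follow a prefix $P$ contribute at most $R(P)$ to the cost.

**Graphs as instances.** Following [9], put $U=V$, $m(v,v)=\infty$, $m(v,u)=1$ for adjacent $u,v$, and $r_u=(d(u,G)-D)^+$. All other multiplicities are zero. Then $r_u(P)=(d(u,G-P)-D)^+$ for $u\notin P$. Changing one edge changes the instance by at most four neighboring steps.

We use a parameter $\kappa$ such that, for every $P$,
$$\#\{v: v\text{ is useful at }P\}\le\kappa R(P).\tag{1}$$
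If each element lies in at most $f$ sets, then $\kappa=f$ works. For graphs we take $\kappa=D+2$, because a node $u$ with $r_u(P)\ge1$ makes $1+D+r_u(P)\le(D+2)r_u(P)$ nodes useful.

## 4 PrivateMulSet and PrivateMaxDeg Problems

### 4.1 Multi-set Multi-cover Problem: Algorithm and Analysis

We split an element with residual requirement $r$ into $r$ *cells*, and send each of its copies to a random cell. For privacy, increasing $r$ by one must leave almost all cells untouched.

For $j=2^a+b$ with $0\le b<2^a$, let $I_j=[b2^{-a},(b+1)2^{-a})$. Then $I_1=[0,1)$, and $I_j$ is the disjoint union of $I_{2j}$ and $I_{2j+1}$. By induction on $r\ge1$, the intervals $I_r,\dots,I_{2r-1}$ partition $[0,1)$. Each has length at least $1/(2r)$, and passing from $r$ to $r+1$ splits just one of them.

> **Algorithm 1:** Pass$(P,p,L)$, for $0<p\le1/2$ and an integer $L\ge1$
>
> 1. Give every copy of every element in every set $v\notin P$ an independent uniform label in $[0,1)$.
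> 2. For each $u$ and each $j$ with $r_u(P)\le j<2r_u(P)$, create a cell $x=(u,j)$. Its list $F_x$ consists of the sets $v\notin P$ that have a copy of $u$ labeled in $I_j$. If $m(v,u)=\infty$, put $v$ in all lists of $u$ without drawing labels.
> 3. Mark each cell independently with probability $p$. Set $Y=\emptyset$.
> 4. For each $v\notin P$, in a fixed public order:
>    - let $s_v$ be the number of marked cells $x$ with $v\in F_x$ and $F_x\cap Y=\emptyset$;
>    - add $v$ to $Y$ with probability $1-\exp(-2^{s_v-L})$.
> 5. Output $Y$.

**Lemma 4.1.** *Fix $P$ and let $\theta=L/p$.*

*(a) Algorithm 1 is $6p$-DP.*

*(b) $\mathbb E\,R(P\cup Y)\le\frac56R(P)+\frac\theta2\,OPT$.*

*(c) For every fixed $W\subseteq V$, we have $\mathbb E|Y\cap W|\le2R(P)/\theta+|W|\,2^{-L/2}$.*

We repeat the pass with decreasing values of $\theta$. Early passes mark few cells and use little of the privacy budget.

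> **Algorithm 2:** Cover$(P,\epsilon,Z,Q)$, for an ordered prefix $P$, $Z\ge2$ and $Q>0$
>
> 1. For $i\ge0$, set $L_i=20+\lceil2\log_2Z\rceil+i$, $\;p_i=\frac{\epsilon}{132}\left(\frac{21}{22}\right)^i$ and $\theta_i=L_i/p_i$.
> 2. Let $J$ be the least $i\ge0$ with $\theta_i\ge Q$.
> 3. For $i=J-1,\dots,0$, append the output of Pass$(P,p_i,L_i)$ to $P$, in the public order.
> 4. Output $P$.

These parameters satisfy
$$\frac{22}{21}\le\frac{\theta_{i+1}}{\theta_i}\le\frac{11}{10},\qquad\theta_0=\Theta\Big(\frac{\ln Z}{\epsilon}\Big),\qquad J=O\big(\ln(2+Q/\theta_0)\big).\tag{2}$$
A *pick* is a set appended to the prefix. A *useful pick* is one that is useful at the moment it is appended.

**Lemma 4.2.** *For each fixed initial prefix, Algorithm 2 is $\epsilon$-DP. Suppose the initial prefix is random and $\mathbb E\,R(P)\le6Q\cdot OPT$. Then:*

*(a) the final prefix $P'$ satisfies $\mathbb E\,R(P')\le6\theta_0\,OPT$;*

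*(b) the expected number of picks is at most $14J\cdot OPT+4|V|/Z$;*

*(c) if $Z\ge\kappa$, the expected number of useful picks is at most $(14J+35\theta_0)\,OPT$.*

Let $q=\max_v\sum_u\min(m(v,u),r_u)$ be the largest effective set size.

**Theorem 4.3.** *Given a public bound $f\ge1$ on the frequency of the elements and any public bound $Q\ge q$, there is an $\epsilon$-DP algorithm for PrivateMulSet with*
$$\mathbb E\,\mathrm{cost}(\pi)=O\Big(\ln(q+1)+\frac{\ln(f+1)}{\epsilon}\Big)\cdot OPT.$$
*It makes $O(\ln(2+Q))$ passes.*

The choice $f=|V|$ is always valid. Compared with [9, Lemma 4.1], it already removes the factor $\ln(e/\delta)$, with the guarantee now in expectation.

### 4.2 The Private MaxDegree (PrivateMaxDeg) problem

For graphs, $q$ can be of order $n$, so we first reduce the total excess degree. Nodes are deleted at a rate that is roughly linear in their excess when the excess is large, and very small when it is zero.

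> **Algorithm 3:** Thin$(K,Z)$, for $K\ge1$ and $Z\ge3$
>
> 1. Set $\psi(x)=K\ln(1+e^{x/K}/Z)$, $\;B=D+2K\ln Z$ and $P=\emptyset$.
> 2. During the time interval $[0,1]$, append each $v\notin P$ to $P$ at rate $\psi(r_v(P))/B$.
> 3. Output the ordered prefix $P$.

**Lemma 4.4.** *Algorithm 3 is $(1/K)$-edge-DP, and its output satisfies*
$$\mathbb E\,R(P)\le3B\cdot OPT,\qquad\mathbb E|P|\le3\,OPT+n/Z.$$
*If $Z\ge(D+2)K$, the expected number of useful picks is at most $6\,OPT$.*

> **Algorithm 4:** Private ordering for PrivateMaxDeg
>
> 1. Set $K=2/\epsilon$ and $P\leftarrow$ Thin$(K,(D+2)K)$. Let $B$ be the value used in that call.
> 2. Set $P\leftarrow$ Cover$(P,\epsilon/8,D+2,B)$.
> 3. Output $P$, followed by the remaining nodes in the public order.

**Utility and runtime analysis.** The following is our main result.

**Theorem 4.5.** *Algorithm 4 is $\epsilon$-edge-DP, runs in time $O((n+|E|)\ln(n/\epsilon))$, and satisfies*
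$$\mathbb E\,\mathrm{cost}(\pi)=O\Big(\frac{\ln(D+2)}{\epsilon}\Big)\cdot OPT.$$
*For each $\beta\in(0,1/2]$, there is also an $\epsilon$-edge-DP algorithm that calls Algorithm 4 an expected $2/\beta$ times and, with probability at least $1-\beta$, achieves*
$$\mathrm{cost}(\pi)=O\Big(\frac{OPT\cdot\ln(D+2)+\ln(1/\beta)}{\epsilon}\Big).$$

The decoded set always meets the target $D$, and it is empty when $OPT=0$.

**Explicit solution.** When $Z$ is polynomial in $n$, the prefix itself is small enough to publish. One round of noisy degree tests then removes the remaining nodes of large excess.

**Theorem 4.6.** *There is an $\epsilon$-edge-DP algorithm, running in expected polynomial time, that outputs a set $X\subseteq V$ such that, with probability at least $1-1/n$,*
$$\Delta(G-X)\le D+O\Big(\frac{\ln n}{\epsilon}\Big)\quad\text{and}\quad|X|=O\Big(\ln\Big(2+\frac{\epsilon D}{\ln n}\Big)\Big)\cdot OPT.$$

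**Lower bounds.** The ratio in Theorem 4.5 is optimal. The parameter $t$ below shows that the loss cannot be absorbed into a fixed additive term.

**Theorem 4.7.** *Let $D\ge0$ and $t\ge1$ be integers, let $\delta\le\frac\epsilon4(D+2)^{-1/16}$, and let $n\ge t(2D+4+\epsilon^{-20})$. For every $(\epsilon,\delta)$-edge-DP algorithm that outputs an ordering, there is an $n$-node graph with $OPT\le t$ and*
$$\mathbb E\,\mathrm{cost}(\pi)\ge\frac{t\ln(D+2)}{512\,\epsilon}.$$

For pure DP, the additive term $\ln(1/\beta)/\epsilon$ is also necessary; see the end of Appendix B.4.

## 5 Conclusion

The optimal ratio of an edge-private ordering for PrivateMaxDeg is $\Theta(\ln(D+2)/\epsilon)$, and it is attained with pure privacy in near-linear time. We have not optimized the constants. The lower bound concerns the ordering representation of [5, 9], and other decoders may do better. Our results assume unit vaccination costs. We leave open the weighted problem and the optimal ratio for the spectral radius problem of [9].

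## Appendix A: Background

We use post-processing, adaptive composition and the Laplace mechanism [2]. We also use group privacy: if $M$ is $(\epsilon,\delta)$-DP and $x,x'$ are at most $k$ neighboring steps apart, then
$$\Pr[M(x)\in\mathcal E]\le e^{k\epsilon}\big(\Pr[M(x')\in\mathcal E]+\delta/\epsilon\big).\tag{3}$$

**Lemma A.1** ([8, Theorem 3.2]). *Let $M$ be an $\epsilon$-DP algorithm that outputs a candidate and an integer score. Run $M$ repeatedly and independently, stopping after each run with probability $\gamma$. Returning the output of lowest score, with ties broken by a fixed order, is $3\epsilon$-DP.*

The expected number of runs is $1/\gamma$. We need two elementary facts about them.

- **(S1)** An event of probability at least $1/2$ per run occurs in some run, except with probability at most $\sum_{j\ge1}\gamma(1-\gamma)^{j-1}2^{-j}\le\gamma$.
- **(S2)** An event of probability at most $\eta$ per run occurs in some run with probability at most $\eta/\gamma$.

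## Appendix B: PrivateMulSet and PrivateMaxDeg Problems

### B.1 PrivateMulSet

**Proof of Lemma 4.1(a).** First regard Steps 3–4 as an algorithm whose input is a collection of cells with lists. We bound the effect of adding one cell $x$, by the subsampling argument of [4].

Fix the marks of the other cells and an output $Y$. Let $\mu_0$ and $\mu_1$ be the probabilities of $Y$ when $x$ is unmarked and marked, respectively. An unmarked cell has the same effect as an absent one.

Both probabilities are products with one factor per tested set. Marking $x$ doubles $h=2^{s_v-L}$ for the sets $v\in F_x$ up to and including the first member of $F_x\cap Y$, or for all of $F_x$ if there is none. It changes nothing else. Each affected rejection factor $e^{-h}$ decreases. At most one acceptance factor changes, from $1-e^{-h}$ to $1-e^{-2h}\le2(1-e^{-h})$. Therefore $\mu_1\le2\mu_0$, and
$$(1-p)\mu_0\le(1-p)\mu_0+p\mu_1\le(1+p)\mu_0.$$
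After averaging over the other marks, adding or removing a cell changes each output probability by a factor in $[e^{-2p},e^{2p}]$.

Now take neighboring instances, and give their common copies the same labels. There are two cases.

- A change in a requirement, or in a multiplicity of a set in $P$, changes one value $r_u(P)$ by at most one. This adds or removes at most three cells.
- A change in a multiplicity of a set outside $P$ changes at most one list. This is one removal and one addition.

Averaging over the labels proves (a).

**Proof of Lemma 4.1(b).** Condition on the labels. Let $\mathcal X$ be the set of cells whose lists meet $S^*\setminus P$, and let $N=|\mathcal X|$. Call a cell $x$ *missed* if $F_x\cap Y=\emptyset$ at the end of the pass. Define
$$a_x=\Pr[x\text{ missed}\mid x\text{ marked}],\qquad b_x=\Pr[x\text{ missed}\mid x\text{ unmarked}].$$

We first show that $b_x\le\sqrt{a_x}$. Consider an auxiliary run in which $x$ is unmarked and every set in $F_x$ is rejected automatically. Let $H=\sum_{v\in F_x}2^{s_v-L}$, where each score is computed at the set's turn in that run.

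Fix the other marks and an output disjoint from $F_x$. With $x$ unmarked, the true probability of this outcome is its auxiliary probability times $e^{-H}$. With $x$ marked, it is the auxiliary probability times $e^{-2H}$, because every score in $F_x$ rises by one and no other score changes. Summing over outcomes gives
$$b_x=\mathbb E_{\rm aux}\,e^{-H}\le\big(\mathbb E_{\rm aux}\,e^{-2H}\big)^{1/2}=\sqrt{a_x}.$$
Also $a_x\le\sqrt{a_x}$, so $x$ is missed with probability at most $\sqrt{a_x}$.

A marked and missed cell of $\mathcal X$ is counted in $s_v$ for some rejected $v\in S^*\setminus P$. Hence
$$p\sum_{x\in\mathcal X}a_x\le\sum_{v\in S^*\setminus P}\mathbb E\big[s_v\exp(-2^{s_v-L})\big]\le L\cdot OPT.$$
The last step uses $s\exp(-2^{s-L})\le L$. This is clear for $s\le L$, and for $s=L+j$ it follows from $L+j\le L2^j\le L\exp(2^j)$.

By Cauchy–Schwarz, the expected number of missed cells in $\mathcal X$ is at most
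$$\sum_{x\in\mathcal X}\sqrt{a_x}\le\sqrt{N\theta\,OPT}\le\frac N2+\frac\theta2\,OPT.$$

The number of cells of $u$ that are not missed is at most
$$\min\Big(r_u(P),\sum_{v\in Y}m(v,u)\Big)=r_u(P)-r_u(P\cup Y).$$
Given the labels, $R$ therefore decreases by at least $N/2-\theta\,OPT/2$ in expectation.

It remains to average over the labels. If $r=r_u(P)\ge1$, then $S^*\setminus P$ holds at least $r$ copies of $u$. Each cell of $u$ thus belongs to $\mathcal X$ with probability at least $1-(1-\frac1{2r})^r\ge1-e^{-1/2}>1/3$. There are $R(P)$ cells in total, so $\mathbb EN\ge R(P)/3$. This proves (b).

**Proof of Lemma 4.1(c).** A marked cell contributes to the score of at most one accepted set, and the expected number of marked cells is $pR(P)$. So the expected number of sets accepted with $s_v\ge L/2$ is at most $2pR(P)/L$. Any given set is accepted with $s_v<L/2$ with probability at most $2^{-L/2}$. ∎

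**Proof of Lemma 4.2.** By Lemma 4.1(a) and composition, the privacy loss is at most $6\sum_{i\ge0}p_i=\epsilon$.

Let $P_J$ be the initial prefix, and let $P_i$ be the prefix after the pass with index $i$. We claim that $\mathbb E\,R(P_i)\le6\theta_i\,OPT$. For $i=J$ this holds because $\theta_J\ge Q$. For $i<J$, Lemma 4.1(b), the induction hypothesis and (2) give
$$\mathbb E\,R(P_i)\le\Big(\frac56\cdot6\cdot\frac{11}{10}+\frac12\Big)\theta_i\,OPT=6\theta_i\,OPT.$$
This proves (a). It also shows that $\mathbb E\,R(P_{i+1})\le7\theta_i\,OPT$.

For (b), apply Lemma 4.1(c) with $W=V$. Pass $i$ makes at most $14\,OPT+|V|2^{-i/2}/Z$ picks in expectation, and $\sum_{i\ge0}2^{-i/2}<4$.

For (c), condition on $P_{i+1}$ and let $W$ consist of the sets useful at $P_{i+1}$. Every useful pick of pass $i$ lies in $W$. By (1), their expected number is at most
$$\mathbb E\,R(P_{i+1})\Big(\frac2{\theta_i}+\kappa2^{-L_i/2}\Big)\le\big(14+7\theta_i2^{-i/2}\big)OPT.\tag{4}$$
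Finally, $\sum_i\theta_i2^{-i/2}\le\theta_0\sum_i(1.1/\sqrt2)^i\le5\theta_0$. ∎

**Proof of Theorem 4.3.** Run Cover$(\emptyset,\epsilon,f+1,Q)$ and append the remaining sets in the public order. Since $R(\emptyset)\le q\cdot OPT$, Lemma 4.2 applies with $\kappa=f$.

The appended sets cost at most $6\theta_0\,OPT$ in expectation, and the second terms in (4) sum to at most $35\theta_0\,OPT$. Since $R\le q\cdot OPT$ throughout, the first term in (4) is at most $\min(14,2q/\theta_i)\,OPT$. As $\theta_i\ge(22/21)^i$, these terms sum to $O(\ln(q+1))\,OPT$. ∎

### B.2 MaxDegree

**Proof of Lemma 4.4.** Write $y=e^{x/K}/Z$. Then $\psi'(x)=y/(1+y)\le\ln(1+y)$. For $x\ge0$ we obtain
$$0\le\psi'\le1,\qquad(\ln\psi)'\le\frac1K,\qquad x-K\ln Z\le\psi(x)\le x+\frac KZ.\tag{5}$$

*Privacy.* Let $P_t$ be the prefix at time $t$. A trajectory that picks $v_1,\dots,v_k$ at times $t_1<\dots<t_k$ has density
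$$\prod_{j=1}^k\frac{\psi\big(r_{v_j}(\{v_1,\dots,v_{j-1}\})\big)}{B}\cdot\exp\Big(-\frac1B\int_0^1\sum_{v\notin P_t}\psi(r_v(P_t))\,dt\Big).$$
Adding an edge $uw$ raises $r_u(P)$ and $r_w(P)$ by at most one, and only while both endpoints are outside $P$. No other residual requirement changes.

In the product, only the factor of the first endpoint to be picked can change. By (5), it is multiplied by a number in $[1,e^{1/K}]$. The exponential is multiplied by a number in $[e^{-2/B},1]$. Since $B\ge2K$, the ratio of the densities lies in $[e^{-1/K},e^{1/K}]$.

*Utility.* A node $u\notin S^*\cup P$ has at most $D$ neighbors outside $S^*$. Hence $r_u(P)$ is at most its number of neighbors in $S^*\setminus P$. Each $v\in S^*\setminus P$ has at most $D+r_v(P)$ neighbors in $G-P$. Together with (5), this gives
$$R(P)\le\sum_{v\in S^*\setminus P}\big(2r_v(P)+D\big)\le2\sum_{v\in S^*\setminus P}\psi(r_v(P))+B\cdot OPT.$$

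The expected number of picks from $S^*$ equals $\frac1B\mathbb E\int_0^1\sum_{v\in S^*\setminus P_t}\psi(r_v(P_t))\,dt$, and it is at most $OPT$. Therefore
$$\mathbb E\int_0^1R(P_t)\,dt\le3B\cdot OPT.\tag{6}$$
Since $R(P_t)$ is nonincreasing, $\mathbb E\,R(P_1)\le3B\cdot OPT$.

By (5), the total rate of picks is at most $(R(P_t)+nK/Z)/B$. By (1) and (5), the rate of useful picks is at most $(1+\kappa K/Z)R(P_t)/B$. Integrating these bounds and using (6) proves the remaining claims. ∎

**Proof of Theorem 4.5.** Step 1 is $\epsilon/2$-edge-DP by Lemma 4.4. Given its output, Step 2 is $4\cdot\epsilon/8$-edge-DP by Lemma 4.2 and group privacy. So Algorithm 4 is $\epsilon$-edge-DP.

Lemma 4.4 supplies the hypothesis of Lemma 4.2 with $Q=B$. Adding the costs of the three steps gives
$$\mathbb E\,\mathrm{cost}(\pi)\le\big(6+(14J+35\theta_0)+6\theta_0\big)\,OPT.$$
By (2), $\theta_0=O(\ln(D+2)/\epsilon)$ and $J=O(\ln(2+B))=O(\ln(D+2)+\ln(2/\epsilon))$. This proves the bound in expectation.

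Step 1 needs $O(n+|E|)$ updates and draws in a weighted sampling tree, each taking time $O(\ln n)$. Each pass handles $O(|E|)$ cells and list entries, so it takes time $O(n+|E|)$. This gives the running time.

*High probability.* We first show that, for fixed $\pi$, the cost has edge sensitivity at most 2. Let $C_u$ be the set of nodes $v$ in the closed neighborhood $N[u]$ such that $u$ has positive residual requirement just before $v$. The decoded solution is $\bigcup_uC_u$. If $\ell_u$ neighbors of $u$ precede $u$, then
$$C_u\text{ consists of the first }\min(r_u,\ell_u+1)\text{ nodes of }N[u].\tag{7}$$
Adding an edge $uw$ affects only $C_u$ and $C_w$. Neither loses a member, since neighborhoods and residual requirements only grow. By (7), each gains at most one member.

Now run Algorithm 4 with parameter $\epsilon/6$. Score its output by $\mathrm{cost}(\pi)+\mathrm{Lap}(12/\epsilon)$, rounded to the nearest integer. The pair is $\epsilon/3$-DP, so Lemma A.1 with $\gamma=\beta/2$ gives an $\epsilon$-DP algorithm.

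Let $\mu$ be the expected cost of one run. By Markov's inequality and (S1), some run has cost at most $2\mu$, except with probability $\gamma$. By (S2), all noise values have magnitude at most $(24/\epsilon)\ln(1/\gamma)$, except with probability $\gamma$. When both events hold, the selected ordering costs at most $2\mu+(48/\epsilon)\ln(2/\beta)+1$. ∎

### B.3 Explicit solution for MaxDegree

**Proof of Theorem 4.6.** Set $K=9/\epsilon$, $Z=(10n)^3$ and $\tau=2K\ln Z$, so that $B=D+\tau$. One run has three steps:

1. $P\leftarrow$ Thin$(K,Z)$.
2. $P\leftarrow$ Cover$(P,\epsilon/36,Z,B)$.
3. Output $X=P\cup\{v\notin P:r_v(P)+\xi_v\ge2\tau\}$, where the $\xi_v\sim\mathrm{Lap}(2K)$ are independent.

For fixed $P$, the vector $(r_v(P))_v$ has $\ell_1$-sensitivity at most 2. Each step is therefore $\epsilon/9$-edge-DP, and a run is $\epsilon/3$-edge-DP.

We have $\Pr[|\xi_v|>\tau]=1/Z$. So, except with probability $n/Z$, every $v\notin X$ has $r_v(P)<3\tau$. In that case $\Delta(G-X)\le D+3\tau$.

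A node added in Step 3 has $r_v(P)\ge\tau$ or $\xi_v>\tau$. Step 3 thus adds at most $\mathbb E\,R(P)/\tau+n/Z$ nodes in expectation. By Lemmas 4.2 and 4.4,
$$\mathbb E|X|\le\big(3+14J+6\theta_0/\tau\big)\,OPT+6n/Z.$$
Put $\Lambda=\ln(2+\epsilon D/\ln n)$. Both $\theta_0$ and $\tau$ are $\Theta(\ln n/\epsilon)$, so $J=O(\Lambda)$ by (2). Hence $\mathbb E|X|\le O(\Lambda)\,OPT+6n/Z$.

Apply Lemma A.1 with score $|X|$ and $\gamma=1/(2n)$. The result is $\epsilon$-edge-DP. By (S2), all runs satisfy the degree bound, except with probability $2n^2/Z\le1/(2n)$. By Markov's inequality and (S1), the selected set has size at most $O(\Lambda)\,OPT+12n/Z$, except with probability $1/(2n)$. The last term is less than one. It is absorbed when $OPT\ge1$, and it forces $X=\emptyset$ when $OPT=0$. ∎

### B.4 Lower Bounds

**Proof of Theorem 4.7.** Let $\kappa=D+2$ and $k=2\lfloor\ln\kappa/(32\epsilon)\rfloor$. If $k=0$, take $t$ disjoint stars $K_{1,D+1}$ together with isolated nodes. Every ordering costs at least $t$, which suffices.

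Now assume $k\ge2$. Then $k\ge\ln\kappa/(32\epsilon)$ and $e^{k\epsilon}\le\kappa^{1/16}$.

We will construct a *gadget*. It consists of a graph $G_0$ of maximum degree at most $D$ on $n_0\le2\kappa+\epsilon^{-20}$ nodes, and a random graph $G$ obtained from $G_0$ by adding at most $k$ edges at a single node. In particular $OPT(G)\le1$. We require that, for every fixed ordering $\pi$,
$$\Pr_G\big[\mathrm{cost}_G(\pi)\le k/8\big]\le\tfrac14\kappa^{-1/16}.\tag{8}$$

*The gadget suffices.* Take $t$ disjoint independent copies of $G$ and pad with isolated nodes. Then $OPT\le t$, and the cost of an ordering is the sum of its costs on the copies.

Fix all copies but one. If the remaining copy is replaced by $G_0$, the algorithm's output is independent of that copy's $G$, so (8) applies to it. Apply (3) for each value of $G$ and average. On the true input, the cost on this copy is then at most $k/8$ with probability at most
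$$\kappa^{1/16}\big(\tfrac14\kappa^{-1/16}+\delta/\epsilon\big)\le\tfrac12.$$
The total expected cost is therefore at least $tk/16\ge t\ln\kappa/(512\epsilon)$. Some graph in the support attains this bound.

*Case 1: $\kappa\le2^{16}$ or $k\le\sqrt\kappa$.* Let $G_0$ be a $D$-regular graph on $n_0=D+k+1$ nodes. It exists because $k$ is even, which makes $Dn_0$ even. Here $k\le\max(1/\epsilon,\sqrt\kappa)$, so $n_0$ meets the size bound.

Choose a uniform node $v$ and join it to its $k$ non-neighbors. Then $r_v=k$, and $N[v]$ contains every node. By (7), the cost is at least the minimum of $k$ and the position of $v$ in $\pi$. So the probability in (8) is at most $k/(8n_0)$. This is always at most $1/8$, and it is at most $1/(8\sqrt\kappa)$ when $k\le\sqrt\kappa$. Under either hypothesis of this case, (8) follows.

*Case 2: $\kappa>2^{16}$ and $k>\sqrt\kappa$.* Let $\alpha=\sqrt{2/D}$ and $N=k^2D^3$. We use a bipartite graph with sides $X_1,X_2$ of size $N$ and maximum degree at most $D$, in which any two sets of size at least $\alpha N$ on opposite sides are joined by an edge.

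To see that it exists, take the union of $D$ independent uniform perfect matchings. A fixed pair of such sets has no edge with probability at most $(1-\alpha)^{\alpha ND}\le e^{-2N}$. There are at most $4^N<e^{2N}$ pairs.

Form $G_0$ by attaching new leaves to the nodes of $X_2$ until each has degree exactly $D$. Then $n_0\le N\kappa\le k^{10}$. Moreover
$$k\le\frac{\ln\kappa}{16\epsilon}\le\frac{\ln k}{8\epsilon}\le\frac{\sqrt k}{\epsilon},$$
so $k\le\epsilon^{-2}$ and $n_0\le\epsilon^{-20}$.

To form $G$, choose $v\in X_1$ and $y_1,\dots,y_k\in X_2$ independently and uniformly, and add each edge $vy_i$ that is not already present.

Fix $\pi$, and let $T$ consist of the first $\lceil\alpha N\rceil$ nodes of $X_1$. Fewer than $\alpha N$ nodes of $X_2$ have no $G_0$-neighbor in $T$. Consider three bad events.

1. $v\in T$. This has probability at most $\alpha+1/N$.
2. At least $k/2$ of the $y_i$ have no $G_0$-neighbor in $T$. By Markov's inequality, this has probability at most $2\alpha$.
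3. In $G_0$, some $y_i$ is adjacent to $v$, or the closed neighborhoods of $y_i$ and $y_j$ meet for some $i\ne j$. This has probability at most $(kD+k^2D^2/2)/N$.

Their total probability is at most $3\alpha+1/D\le5/\sqrt\kappa\le\frac14\kappa^{-1/16}$.

Suppose none of them occurs. Every $y_i$ then has degree $D+1$ in $G$, so by (7) the first node of $N_G[y_i]$ belongs to the decoded solution. For more than $k/2$ indices $i$, the node $y_i$ has a neighbor in $T$, and that neighbor precedes $v$. For these indices, the first node of $N_G[y_i]$ lies in $N_{G_0}[y_i]$. These neighborhoods are pairwise disjoint, so the cost exceeds $k/2$. This proves (8). ∎

**The dependence on $\beta$.** Use the construction of Case 1 with any even $k$ such that $2\le k\le\ln(1/(4\beta))/\epsilon$ and $D+k+1\le n$. Then $OPT=1$, and every fixed ordering has cost at least $k/2$ with probability at least $1/2$ over $v$. By (3) with $\delta=0$, every $\epsilon$-DP algorithm has, for some $v$, cost at least $k/2$ with probability at least $e^{-k\epsilon}/2\ge2\beta$. So the additive term in Theorem 4.5 is necessary for small $\beta$, once $n\ge D+1+\ln(1/\beta)/\epsilon$.
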